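# On function spaces in which the obstacle problem is Lipschitz stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which norms the solution of the obstacle problem for the Laplacian on a bounded Lipschitz domain in $\mathbb R^d$ is a Lipschitz function of the load. We determine all pairs of Sobolev–Slobodeckij spaces $W^{-\sigma,q}$, $W^{s,p}$ with $s,\sigma\ge0$ and $1<p,q<\infty$ that have this property, limiting cases included. For $d\ge2$, the only such pair with $p=q$ and $s+\sigma=2$ is the energy pair $H^{-1}$, $H^1$. We also characterize the weights $w$, with $w$ and $1/w$ integrable, for which the weighted energy estimate holds for differences of solutions. For strings these are the Muckenhoupt $A_2$ weights. For $d\ge2$ they are the weights $e^{b+2\varphi}$ with $b$ bounded and $\|v\nabla\varphi\|_2\le\theta\|\nabla v\|_2$ for some $\theta<1$ and all test functions $v$.

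**Keywords.** Obstacle problem, Lipschitz stability, capacity, weighted estimate, Helson–Szegő condition.

## 1 Introduction

Optimality conditions in control of variational inequalities usually rest on the Lipschitz continuity of the solution map $S$. In the work of Outrata, Jarušek and Stará [17], where $S$ acts from $H^{-1}(\Omega)$ to $\mathring H^1(\Omega)$, this property yields the calmness qualification for control constraints and the boundedness of multipliers. Their limiting conditions are confined to strings, because the proof needs a state space compactly embedded in $C^0(\overline\Omega)$. For membranes they propose to change the control and state spaces, and they warn that directional differentiability and surjectivity may be lost. This raises a prior question: *in which spaces is $S$ Lipschitz at all?*

Several sufficient conditions are known. Besides the energy estimate, there are $L^1$ estimates of Brezis–Strauss type [6] and $L^q$–$L^p$ estimates obtained by truncation, see [8, Proposition 3.3]. The Calderón–Zygmund theory in [5], and its weighted version in [7], bound a single solution rather than a difference of two.

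Differences are related to Schrödinger operators with arbitrary nonnegative potentials, as are the generalized derivatives of $S$ in [18]. The Riesz transforms of these operators are bounded on $L^p$ for $1<p\le2$, and in general not for $p>2$ ([3], [11], [19]). Through Lemma 2.1 below, the methods of these papers give information on integer orders, and interpolation gives some fractional estimates. We know of no description of the exact range, and of no characterization of the weights, even for the linear Schrödinger problem.

We obtain three results for the Laplacian on a bounded Lipschitz domain.

(i) Let $s,\sigma\ge0$ and $1<p,q<\infty$. Then $S$ is Lipschitz from $W^{-\sigma,q}$ to $W^{s,p}$ if and only if $W^{2-\sigma,q}$ embeds locally in $W^{s,p}$ and both $(s,p)$ and $(\sigma,q')$ are admissible (Theorem 4.2). For $d\ge2$, admissibility of $(s,p)$ means that $sp<2$, or that $sp=2$ and $p\ge2$. For $d=1$ it means $s<1+1/p$.

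(ii) Directional differentiability persists in all these settings (Corollary 3.4). For $d\ge2$, if the control space contains the test functions and the state space embeds compactly in $C^0(\overline\Omega)$, then $S$ is not Lipschitz near the zero load (Corollary 4.3).

(iii) Let $d\ge2$ and let $w,1/w$ be integrable. Then $S$ is Lipschitz in the energy norm with weight $w$ if and only if $w$ has the form given in the abstract (Theorem 5.3).

The sufficiency in (iii) is Agmon's argument [2]. The new point is that this argument accounts for every weight. The condition resembles that of Helson and Szegő [13] for the Hilbert transform, and our use of separation is in the spirit of Cotlar and Sadosky [10]. The test functions are arrays of small capacitary peaks, as in [9] and in the counterexample of [17, Section 5].

Section 2 reduces the question to a family of linear problems. Sections 3 and 4 treat Sobolev spaces, and Section 5 treats weights.

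We write $p'$ for the conjugate exponent, $f^\pm=\max(\pm f,0)$, and $\|\cdot\|_p$ for the $L^p$ norm. Points of $\mathbb R^d$ are denoted by $t$. Functions on $\Omega$ are extended by zero, and norms may take the value $+\infty$. The constants implicit in $\lesssim$ never depend on the potential $V$ or on the indices $i,j$.

## 2 Problem formulation and preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $\mathscr A=-\Delta:\mathring H^1(\Omega)\to H^{-1}(\Omega)$, and $D=\{v\in\mathring H^1(\Omega);\ v\ge0\}$. For $x\in H^{-1}(\Omega)$, the state $y=S(x)$ is the solution of $0\in\mathscr Ay-x+N_D(y)$, that is,
$$y\in D,\qquad \mathscr Ay-x\ge0,\qquad\langle\mathscr Ay-x,y\rangle=0.\tag{2.1}$$
The fixed load in [17] has been absorbed in $x$. By a *potential* we mean a nonnegative $V\in L^\infty(\Omega)$, and we put $T_V=(\mathscr A+V)^{-1}$. This operator is symmetric.

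**Lemma 2.1.** *(i) For $x_1,x_2\in H^{-1}(\Omega)$ there are potentials $V_k$ such that $T_{V_k}(x_1-x_2)\to S(x_1)-S(x_2)$ in $\mathring H^1(\Omega)$.*

*(ii) For each potential $V$ and $h\in H^{-1}(\Omega)$ there is $x\in H^{-1}(\Omega)$ with $T_Vh=S(x+h)-S(x)$.*

*Proof.* (i) The solutions of the penalized equations $\mathscr Ay_i^k-k(y_i^k)^-=x_i$ converge strongly to $S(x_i)$, see [12, Chapter I]. Their difference is $T_{V_k}(x_1-x_2)$, where $V_k\in[0,k]$ is a difference quotient of $r\mapsto-kr^-$.

(ii) Put $z=T_Vh$ and $x=\mathscr Az^--Vz^+$. Then $x+h=\mathscr Az^+-Vz^-$. By (2.1), $S(x)=z^-$ and $S(x+h)=z^+$. □

**Lemma 2.2.** *Let $O$ be bounded and open, $0\le u\in\mathring H^1(O)$, $0\le f\in L^2(O)$, and $-\Delta u\le f$ in $O$. Then $-\Delta u\le f$ in $\mathbb R^d$, and $\Delta u$ is a measure on $\mathbb R^d$ of total variation at most $2\|f\|_1$.*

*Proof.* For $0\le\psi\in C_c^\infty(\mathbb R^d)$, test with $\psi\min(u/\varepsilon,1)$, discard the nonnegative term containing $|\nabla u|^2$, and let $\varepsilon\to0$. This shows that $f+\Delta u$ is a nonnegative measure on $\mathbb R^d$. Its mass is $\|f\|_1$, since $u$ has compact support. □

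For strings there is a pointwise bound. Let $\mathcal MF(t)$ be the supremum of the means of $|F|$ over the subintervals of $\Omega$ containing $t$.

**Lemma 2.3.** *If $d=1$, $F\in L^2(\Omega)$ and $z=T_V(-F')$, then $|z'|\le2\mathcal MF$ a.e.*

*Proof.* The function $G=F-z'$ is Lipschitz, with $G'=-Vz$. Let $\ell<G(t)$, and let $(\alpha,\beta)$ be the component of $\{G>\ell\}$ containing $t$. If $z(\beta)<0$, then $\beta\in\Omega$, $G(\beta)=\ell$, and $G$ is nondecreasing near $\beta$, which is impossible. So $z(\beta)\ge0$, and likewise $z(\alpha)\le0$. Hence
$$\int_\alpha^\beta F=\int_\alpha^\beta G+z(\beta)-z(\alpha)\ge\ell(\beta-\alpha).$$
Thus $G\le\mathcal MF$. The same holds for $-G$, and $|F|\le\mathcal MF$ a.e. □

For $s\ge0$ and $1<p<\infty$, let $\|\cdot\|_{s,p}$ be the norm of the Sobolev–Slobodeckij space $W^{s,p}(\mathbb R^d)$. Loads are measured in the dual norm
$$\|h\|_{-\sigma,q}=\sup\{\langle h,u\rangle;\ u\in\mathring H^1(\Omega),\ \|u\|_{\sigma,q'}\le1\}.$$
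For $\sigma=0$ and $\sigma=1$ this is the norm of $L^q(\Omega)$ and of $W^{-1,q}(\Omega)$, respectively.

Let $P_j$, $j\ge0$, be the usual inhomogeneous Littlewood–Paley operators. We use the following facts from [20]. One always has
$$\sup_j2^{js}\|P_ju\|_p\lesssim\|u\|_{s,p}\lesssim\sum_j2^{js}\|P_ju\|_p.\tag{2.2}$$
If $s$ is not an integer, or if $p=2$, then
$$\|u\|_{s,p}^p\asymp\sum_j2^{jsp}\|P_ju\|_p^p.\tag{2.3}$$
Finally,
$$W^{s+d/r-d/p,\,r}\subset W^{s,p}\qquad(1<r\le p).\tag{2.4}$$

**Definition 2.4.** Put $\gamma(p)=2/p$ if $d\ge2$, and $\gamma(p)=1+1/p$ if $d=1$. A pair $(s,p)$ is *critical* if $d\ge2$, $p\ge2$ and $s=2/p$. It is *admissible* if it is critical or $0\le s<\gamma(p)$.

With $\delta=d(1/q-1/p)^+$, the condition for the local embedding of $W^{2-\sigma,q}$ in $W^{s,p}$ reads
$$s+\sigma+\delta\le2,\quad\text{and }p=q\text{ if }s+\sigma=2\text{ and }s\text{ is not an integer}.\tag{E}$$

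## 3 Sobolev case: sufficient conditions

Fix a potential $V$. Put $L=\mathscr A+V$ and
$$R_\lambda=\lambda(\lambda+L)^{-1},\qquad J_i=R_{4^i},\qquad K_i=J_i^{d+1}\qquad(i\ge0).$$
By the maximum principle, $R_\lambda$ is positive and is dominated both by $\lambda\mathscr A^{-1}$ and by the operator $\lambda(\lambda-\Delta)^{-1}$ on $\mathbb R^d$. The kernel of $(1-\Delta)^{-d}$ is bounded and integrable. Hence, for $1\le r\le p\le\infty$,
$$\|R_\lambda f\|_p\le\min(1,C\lambda)\|f\|_p,\qquad\|J_i^df\|_p\lesssim2^{i(d/r-d/p)}\|f\|_r.\tag{3.1}$$

**Lemma 3.1.** *There are operators $M_i$, bounded on every $L^r(\Omega)$ uniformly in $i$ and $V$, such that*
$$T_Vh=\sum_{i\ge0}4^{-i}K_iM_iK_ih\quad\text{in }\mathring H^1(\Omega)\tag{3.2}$$
*for all $h\in H^{-1}(\Omega)$. Moreover,*
$$\|P_jJ_if\|_p\lesssim2^{-\gamma(p)(j-i)^+}\|f\|_p\qquad(1<p<\infty),\tag{3.3}$$
$$\Big(\sum_j4^j\|P_jJ_if\|_p^p\Big)^{1/p}\lesssim4^{i/p}\|f\|_p\qquad(2\le p<\infty).\tag{3.4}$$

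*Proof.* With $n=2d+2$, the spectral theorem gives $T_V=(n-1)\int_0^\infty R_\lambda^n\lambda^{-2}\,d\lambda$. Let $I_0=(0,1]$ and $I_i=(4^{i-1},4^i]$ for $i\ge1$. For $\lambda\in I_i$ we have
$$R_\lambda=J_iB_\lambda,\qquad B_\lambda=4^{-i}\lambda+(1-4^{-i}\lambda)R_\lambda.$$
The $L^r$ operator norm of $B_\lambda$ is $\lesssim\min(1,\lambda)$. So (3.2) holds with $M_i=(n-1)4^i\int_{I_i}B_\lambda^n\lambda^{-2}\,d\lambda$.

If $f\ge0$, then $u=J_if$ is nonnegative and $\mathscr Au\le4^if$. Lemma 2.2 gives $\|P_ju\|_1\lesssim4^{i-j}\|f\|_1$ for $j\ge1$. The operators $P_jJ_i$ are also uniformly bounded on $L^1$ and on $L^\infty$. The Riesz–Thorin theorem now proves (3.3) for $d\ge2$.

If $d=1$ and $0\le f\le1$, then $0\le u\le1$ and $u''\ge-4^i$ on $\mathbb R$. Taylor's inequality with steps $\pm2^{-i}$ gives $|u'|\le2^{i+1}$. So $\|P_ju\|_\infty\lesssim2^{i-j}$, and interpolation yields the exponent $1+1/p$.

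For (3.4), give $\mathbb N_0\times\mathbb R^d$ the measure $\mu$ that equals $4^j\,dt$ on the $j$-th copy of $\mathbb R^d$, and put $\Phi u=(P_ju)_j$. By (2.3) and the energy inequality, $\Phi J_i:L^2\to L^2(\mu)$ has norm $\lesssim2^i$. Its norm from $L^\infty$ to $L^\infty(\mu)$ is $\lesssim1$. Interpolate once more. □

**Lemma 3.2.** *Let $(s,p)$ be admissible and $1<r\le p$. For finitely many $f_i\in L^2(\Omega)$ put $a_i=2^{i(s+d/r-d/p)}\|f_i\|_r$.*

*(i) One has $\|K_if_i\|_{s,p}\lesssim a_i$.*

*(ii) Suppose that $d\ne2$ and $r<p$, or that $d=1$ and $s$ is not an integer. Then $\|\sum_iK_if_i\|_{s,p}\lesssim\|(a_i)\|_{\ell^r}$.*

*Proof.* Put $g_i=J_i^df_i$, so that $K_if_i=J_ig_i$.

(i) By (3.1), it suffices to show $\|J_ig\|_{s,p}\lesssim2^{is}\|g\|_p$. This is clear for $s=0$. It follows from (2.2) and (3.3) for $0<s<\gamma(p)$, and from (2.3) and (3.4) for critical pairs.

(ii) Suppose first that $s<\gamma(p)$. Choose $\rho\in[r,p]$, equal or close to $p$, so that $s_1=s+d/\rho-d/p$ is a noninteger in $(0,\gamma(\rho))$. By (3.1) and (3.3),
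$$2^{js_1}\Big\|P_j\sum_iJ_ig_i\Big\|_\rho\lesssim\sum_i2^{s_1(j-i)-\gamma(\rho)(j-i)^+}a_i.$$
The right-hand side is the convolution of $(a_i)$ with a summable sequence. The claim follows from (2.3), (2.4) and $\ell^r\subset\ell^\rho$.

Next let $(s,p)=(1,2)$. The sum $\sum_i4^i\ell(4^i+\ell)^{-2}$ is bounded for $\ell>0$. Hence the spectral theorem and the Cauchy–Schwarz inequality give
$$\Big\|L^{1/2}\sum_iJ_ig_i\Big\|_2^2\lesssim\sum_i4^i\|g_i\|_2^2\lesssim\sum_ia_i^2,$$
which suffices.

There remain the critical pairs with $p>2$ and $d\ge3$. Define $1/\rho_\pm=1/p\pm\varepsilon$, with $\varepsilon>0$ so small that $\max(2,r)<\rho_\pm<\infty$. By (3.1) and (3.4),
$$\|\Phi K_if_i\|_{L^{\rho_\pm}(\mu)}\lesssim2^{\mp i(d-2)\varepsilon}a_i.$$
Since $(d-2)\varepsilon>0$, the discrete $J$-method of real interpolation applies, and $(L^{\rho_+},L^{\rho_-})_{1/2,p}=L^p$ ([4, Chapters 3 and 5]). It gives $\|\Phi\sum_iK_if_i\|_{L^p(\mu)}\lesssim\|(a_i)\|_{\ell^p}$. Now use (2.3) and $\ell^r\subset\ell^p$. □

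**Theorem 3.3.** *Assume (E), and let $(s,p)$ and $(\sigma,q')$ be admissible. Then*
$$\|S(x_1)-S(x_2)\|_{s,p}\le C\|x_1-x_2\|_{-\sigma,q}\qquad\text{for all }x_1,x_2\in H^{-1}(\Omega).\tag{3.5}$$

*Proof.* By Lemma 2.1(i) and lower semicontinuity of the norm, it suffices to prove $\|T_Vh\|_{s,p}\lesssim1$ when $\|h\|_{-\sigma,q}\le1$.

Lemma 3.2(i) for $(\sigma,q')$ gives, by duality, $\|K_ih\|_q\lesssim2^{i\sigma}$. A second application, with $r=\min(p,q)$, gives
$$\|K_iM_iK_ih\|_{s,p}\lesssim2^{i(s+\sigma+\delta)}.$$
If $s+\sigma+\delta<2$, we can sum (3.2). So let $s+\sigma+\delta=2$. We distinguish three cases.

(a) *$s=\sigma=1$, and hence $p\le q$.* For $d\ge2$, admissibility means $p\le2\le q$, and the energy estimate suffices. For $d=1$, write $h=-F'$ with $F$ of mean zero. Then $\|F\|_q\lesssim1$, and we use Lemma 2.3 and the maximal theorem.

(b) *$d=2$ and $q<p$.* Here $(s-2/p)+(\sigma-2/q')=0$, so both pairs are critical. By (2.4), $H^1$ embeds in $W^{s,p}$ and in $W^{\sigma,q'}$. Again the energy estimate suffices.

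(c) *Either $d\ne2$ and $q<p$, or $d=1$, $q=p$ and $s$ is not an integer.* Choose $r\in(q,p)$ in the first situation and $r=p$ in the second. Put $\alpha=s+d/r-d/p$ and $\beta=\sigma+d/q-d/r$, so that $\alpha+\beta=2$. The dual of Lemma 3.2(ii), for $(\sigma,q')$ and $r'$, is
$$\sum_i\big(2^{-i\beta}\|K_ih\|_r\big)^r\lesssim1.$$
The functions $f_i=4^{-i}M_iK_ih$ satisfy $2^{i\alpha}\|f_i\|_r\lesssim2^{-i\beta}\|K_ih\|_r$. So Lemma 3.2(ii) bounds the partial sums of (3.2) in $W^{s,p}$.

These cases are exhaustive. Indeed, let $q\ge p$, so that $s+\sigma=2$. Admissibility gives $s,\sigma<2$, so an integer $s$ leads to (a). Otherwise $p=q$ by (E). For $d\ge2$ both pairs would then be critical, forcing $p=2$ and $s=1$. So $d=1$, and we are in (c). □

By Mignot's theorem [14], $S:H^{-1}(\Omega)\to\mathring H^1(\Omega)$ has directional derivatives $S'(x;h)$.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $x,h\in H^{-1}(\Omega)$ and $\|h\|_{-\sigma,q}<\infty$. Then $(S(x+\tau h)-S(x))/\tau\to S'(x;h)$ in $W^{s,p}$ as $\tau\downarrow0$.*

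*Proof.* The norm $\|\cdot\|_{-\sigma,q}$ is dual to that of a reflexive space whose points are separated by $C_c^\infty(\Omega)$. So test functions are dense for this norm, and by (3.5) we may assume $h\in C_c^\infty(\Omega)$.

The quotients then converge in $H^1$. They are bounded in $L^\infty$, by Lemma 2.1(i) and $|T_Vh|\le\mathscr A^{-1}|h|$. Hence they converge in $L^p$. If $s<\gamma(p)$, Theorem 3.3 with $\sigma=0$, $q=p$ bounds them in $W^{s_1,p}$ for some $s_1>s$, and we interpolate. For critical pairs we use $\|u\|_{2/p,p}^p\lesssim\|u\|_\infty^{p-2}\|u\|_{1,2}^2$, a consequence of (2.3). □

## 4 Sobolev case: necessary conditions

Fix an open ball $B$ with $\overline B\subset\Omega$, and a function $0\le g\in C_c^\infty(\Omega)$ with $g=1$ on $B$. Put
$$Z=\{z\in C_c^\infty(B);\ z\ge0,\ -\Delta z\le1\}.$$
By (2.1),
$$S(\mathscr Az)=z,\qquad S(\mathscr Az-g)=0\qquad(z\in Z).\tag{4.1}$$
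Thus the single perturbation $g$ produces every element of $Z$ as a difference of states.

**Lemma 4.1.** *If $Z$ is bounded in $W^{s,p}$, then $(s,p)$ is admissible. If $d\ge2$, then $Z$ is not relatively compact in $C^0(\overline\Omega)$.*

*Proof.* **Step 1.** Let $e\in\mathring H^1(B)$ solve $-\Delta e=1$ in $B$, and let $E\subset B$ be compact with zero capacity. We claim that there are $z_n\in Z$ which vanish on $E$ and converge to $e$ in $H^1$.

Exhaust $B\setminus E$ by increasing, relatively compact open subsets $O_n$. Let $e_n$ be the projection of $e$ onto $\mathring H^1(O_n)$ for the Dirichlet inner product. Since $\mathring H^1(B\setminus E)=\mathring H^1(B)$, we have $e_n\to e$. Also $e_n\ge0$, and $-\Delta e_n\le1$ in $\mathbb R^d$ by Lemma 2.2. Mollifying $e_n$ proves the claim.

If $Z$ is bounded in $W^{s,p}$, it follows that $z_n\rightharpoonup e$ in that space. For $d=1$, take $E=\emptyset$. Since $e'$ has jumps, $e\in W^{s,p}(\mathbb R)$ forces $s<1+1/p$. For $d\ge2$, taking for $E$ one point proves the second assertion, because $e>0$ in $B$.

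**Step 2.** Let $d\ge2$. We use a Cantor set of the kind that distinguishes capacities in [1, Chapter 5]. Put
$$N_j=2^{j(d-2)+\lfloor\log_2(j+1)\rfloor}\asymp(j+1)2^{j(d-2)}.$$
Start with a closed cube in $B$. From each retained cube of generation $j$, retain $N_{j+1}/N_j\in\{2^{d-2},2^{d-1}\}$ of its closed dyadic children. Let $E_j$ be the union of the $N_j$ cubes of generation $j$, and let $E=\bigcap_jE_j$.

The functions $\chi_j=\min\{1,(2-2^{j+1}\operatorname{dist}(\cdot,E))^+\}$ equal $1$ near $E$, and they are supported in $B$ for $j\ge j_0$. Their gradients are mutually orthogonal, and
$$\|\nabla\chi_j\|_2^2\lesssim N_j2^{-j(d-2)}\le j+1.$$
Take their convex combination over $j_0\le j\le n$ with coefficients proportional to $1/(j+1)$. Its energy is $\lesssim\big(\sum_{j=j_0}^n1/(j+1)\big)^{-1}$, which tends to zero. So $E$ has zero capacity.

**Step 3.** Let $\nu$ be a weak\* cluster point of the normalized Lebesgue measures on $E_j$. It is a probability measure on $E$, and balls of radius $2^{-j}$ have mass $\lesssim1/N_j$. Hence $\|P_j\nu\|_1\lesssim1$ and $\|P_j\nu\|_\infty\lesssim4^j/(j+1)$. Therefore
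$$2^{-js}\|P_j\nu\|_{p'}\lesssim2^{j(2/p-s)}(j+1)^{-1/p}.$$
This sequence is in $\ell^1$ if $s>2/p$. It is in $\ell^{p'}$ if $s=2/p$ and $p<2$.

So, if $(s,p)$ is not admissible, (2.2) and (2.3) show that $u\mapsto\sum_j\int uP_j\nu$ is a bounded functional on $W^{s,p}$. For continuous $u$ with compact support it equals $\int u\,d\nu$. It vanishes at every $z_n$ and is positive at $e$. By Step 1, $Z$ is unbounded in $W^{s,p}$. □

**Theorem 4.2.** *Let $s,\sigma\ge0$ and $1<p,q<\infty$. The following are equivalent.*

*(a) Estimate (3.5) holds.*

*(b) $\|S(x_1)-S(x_2)\|_{W^{s,p}(\Omega)}\le C\|x_1-x_2\|_{-\sigma,q}$ for some $C$ and all $x_1,x_2\in C_c^\infty(\Omega)$.*

*(c) Condition (E) holds, and both $(s,p)$ and $(\sigma,q')$ are admissible.*

*Proof.* Only (b)$\Rightarrow$(c) remains. By (4.1), $Z$ is bounded in $W^{s,p}$, so $(s,p)$ is admissible.

Let $h\in C_c^\infty(\Omega)$. From (b) and the density of test functions in $H^{-1}(\Omega)$ we obtain
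$$|\langle g,S(x+h)-S(x)\rangle|\lesssim\|h\|_{-\sigma,q}\qquad(x\in H^{-1}(\Omega)).$$
By Lemma 2.1(ii) and symmetry, $|\langle h,T_Vg\rangle|\lesssim\|h\|_{-\sigma,q}$ for all $V$. By Lemma 2.1(i) and (4.1), $|\langle h,z\rangle|\lesssim\|h\|_{-\sigma,q}$ uniformly for $z\in Z$.

Take $h=gf$ with $f\in C_c^\infty(\mathbb R^d)$. Then $|\int fz|$ is bounded by a constant times the norm of $f$ in $W^{\sigma,q'}(\mathbb R^d)^*$. So $Z$ is bounded in $W^{\sigma,q'}$, and $(\sigma,q')$ is admissible. In particular $\sigma<2$.

Finally, let $u\in C_c^\infty(B)$ and $c=\|u\|_\infty$. Then $u=S(\mathscr A(u+cg))-S(\mathscr A(cg))$, so
$$\|u\|_{s,p}\lesssim\|\Delta u\|_{-\sigma,q}\lesssim\|u\|_{2-\sigma,q}.$$
Concentrating a fixed $u$ gives $s-d/p\le2-\sigma-d/q$. Multiplying it by $\cos(nt_1)$ and letting $n\to\infty$ gives $s\le2-\sigma$. If $s$ is not an integer and $q>p$, then $W^{s,q}$ does not embed in $W^{s,p}$ on any ball [15]. This proves (E). □

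**Corollary 4.3.** *(i) Let $0\le s\le2$ and $1<p<\infty$. For $d=1$, the map $S$ is Lipschitz from $W^{s-2,p}$ to $W^{s,p}$ exactly when $1/p<s<1+1/p$. For $d\ge2$, this holds exactly when $(s,p)=(1,2)$.*

*(ii) Let $d\ge2$. Let $X\supset C_c^\infty(\Omega)$ and $Y$ be normed spaces, with $Y$ compactly embedded in $C^0(\overline\Omega)$. Then there is no neighborhood $U$ of $0$ in $X$ such that $S$ is a Lipschitz map from $U\cap C_c^\infty(\Omega)$ to $Y$.*

*Proof.* For (i), put $q=p$ and $\sigma=2-s$ in Theorem 4.2. In (ii), positive homogeneity of $S$ and (4.1) would make $Z$ bounded in $Y$, contrary to Lemma 4.1. □

## 5 Weighted case

We now keep the exponents of the energy space and change the measure. Let $w>0$ with $w,1/w\in L^1(\Omega)$, and write $\|F\|_w^2=\int_\Omega w|F|^2$. Call $w$ *stable with constant* $C\ge1$ if
$$\|\nabla S(-\operatorname{div}F_1)-\nabla S(-\operatorname{div}F_2)\|_w\le C\|F_1-F_2\|_w\quad\text{for all }F_1,F_2\in L^2(\Omega)^d.\tag{5.1}$$
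Equivalently, $\|\nabla S(x_1)-\nabla S(x_2)\|_w\le C\|x_1-x_2\|_*$, where
$$\|h\|_*=\inf\{\|F\|_w;\ F\in L^2(\Omega)^d,\ h=-\operatorname{div}F\}.$$

By Lemma 2.1 and Fatou's lemma, (5.1) holds if and only if the operators $\Pi_VF=\nabla T_V(-\operatorname{div}F)$ satisfy $\|\Pi_VF\|_w\le C\|F\|_w$ for all $V$ and $F$. These operators are symmetric in $L^2(\Omega)^d$. By duality, *$w$ and $1/w$ are stable with the same constants.*

**Lemma 5.1.** *Let $d\ge2$, and let $w$ be stable with constant $C$. Then*
$$\int w|\nabla u|^2+\int wu|\mathscr Au|\le4C^2\int wu(\mathscr Au)^+\qquad\text{for }0\le u\in C_c^\infty(\Omega).\tag{5.2}$$

*Proof.* **Step 1.** Let $\kappa$ be the volume of a ball of radius $1/2$. For $k\ge0$ and $\varepsilon>0$ put
$$\zeta_k(t)=\min\Big\{1,\ \frac{k}{\kappa d}\int_{|t|}^{\varepsilon/2}\big((\varepsilon/2)^d-r^d\big)r^{1-d}\,dr\Big\}\quad(|t|<\varepsilon/2),$$
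and $\zeta_k=0$ elsewhere, with $\zeta_0\equiv0$. Since $d\ge2$, the integral diverges as $t\to0$. So for $k>0$ the function $\zeta_k$ is Lipschitz and equals $1$ on a small ball. Direct calculation gives
$$\Delta\zeta_k=\frac k\kappa\mathbf 1_{\{0<\zeta_k<1\}}-\nu_k,$$
where $\nu_k\ge0$ is carried by the boundary of that ball.

For fixed $k$ we have $|\nabla\zeta_k|\lesssim\varepsilon^d|t|^{1-d}$. Using Poincaré's inequality, and testing the last equation with $1-\zeta_k$, we obtain
$$\int|\nabla\zeta_k|\lesssim\varepsilon^{d+1},\qquad\int\zeta_k\lesssim\varepsilon^{d+2},\qquad\int|\nabla\zeta_k|^2=k\varepsilon^d\big(1+O(\varepsilon^2)\big).\tag{5.3}$$

Let $m$ be a step function, that is, a finite linear combination of characteristic functions of cubes. For $\tau\in[0,\varepsilon)^d$ put
$$\xi_\pm=\sum_{c\in\tau+\varepsilon\mathbb Z^d}\zeta_{m^\pm(c)}(\cdot-c),\qquad\xi=\xi_++\xi_-.$$
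The peaks occupy disjoint balls, so $0\le\xi\le1$. Moreover $\Delta\xi_\pm=f_\pm-\nu_\pm$, where $\nu_\pm\ge0$ are carried by $\{\xi=1\}$ and the functions $f_\pm$ are uniformly bounded. By (5.3), the mean of $f_\pm$ over the lattice cell centered at $c$ is $m^\pm(c)+O(\varepsilon^2)$. Consequently, as $\varepsilon\to0$ with arbitrary shifts $\tau$,
$$\xi\to0\ \text{in }L^1,\qquad f_\pm\overset{*}{\rightharpoonup}m^\pm\ \text{in }L^\infty.\tag{5.4}$$

**Step 2.** The product rule gives $\Delta(u\xi_\pm)=um^\pm-u\nu_\pm+r_\pm$, where
$$r_\pm=u(f_\pm-m^\pm)-\xi_\pm\Delta u+2\operatorname{div}(\xi_\pm\nabla u).$$
Any weak\* null sequence $h_n$ in $L^\infty(\Omega)$ satisfies $\|h_n\|_*\to0$. Indeed, the gradients of the Newtonian potentials of $h_n$ tend to zero pointwise and boundedly on $\Omega$, and $w\in L^1$. Also $\|\xi_\pm\nabla u\|_w\to0$ by dominated convergence. Thus (5.4) gives $\|r_\pm\|_*\to0$, uniformly in $\tau$.

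Put
$$z=u(1-\xi),\qquad x_1=\mathscr Az-u\nu_+,\qquad x_2=-u\nu_-.$$
These loads lie in $H^{-1}(\Omega)$. The function $z\ge0$ is Lipschitz and vanishes on the support of $\nu_+$. So (2.1) gives $S(x_1)=z$ and $S(x_2)=0$. Furthermore,
$$x_1-x_2=2\Delta(u\xi_+)+(\mathscr Au-um)+r_--r_+.$$
Stability therefore yields, uniformly in $\tau$,
$$\|\nabla u-u\nabla\xi\|_w\le2C\|u\nabla\xi_+\|_w+C\|\mathscr Au-um\|_*+o(1).\tag{5.5}$$

**Step 3.** Since $w$ is only integrable, we average over the shifts. For $f\in L^1(\mathbb R^d)$, the mean over $\tau$ of $\int f|\nabla\xi_\pm|^2$ equals
$$\sum_k\int_{\{m^\pm=k\}}f*\big(\varepsilon^{-d}|\nabla\zeta_k|^2\big),$$
where $k$ runs over the finitely many positive values of $m^\pm$. The kernels are nonnegative, their supports shrink to the origin, and their masses tend to $k$. So this mean tends to $\int fm^\pm$. In the same way, the mean of $\int|f||\nabla\xi|$ is $O(\varepsilon)$.

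Taking quadratic means in (5.5) and letting $\varepsilon\to0$, we arrive at
$$\Big(\int w|\nabla u|^2+\int wu^2|m|\Big)^{1/2}\le2C\Big(\int wu^2m^+\Big)^{1/2}+C\|\mathscr Au-um\|_*.$$
Choose step functions $m_n$ within uniform distance $1/n$ of the continuous, compactly supported functions $\mathscr Au/(u+1/n)$. Since $\mathscr Au=0$ a.e. on $\{u=0\}$, we have $um_n\to\mathscr Au$ boundedly and a.e. Passing to the limit proves (5.2). □

The next lemma turns (5.2) into coercivity of $\mathscr A$ for a single equivalent weight.

**Lemma 5.2.** *Assume (5.2), and put $K=4C^2$. There is a measurable $\rho$ with $w\le\rho\le Kw$ such that*
$$\int\rho\,u\,\mathscr Au\ge\int w|\nabla u|^2\qquad\text{for all }u\in C_c^\infty(\Omega).\tag{5.6}$$

*Proof.* The set $\mathcal R=\{\rho;\ w\le\rho\le Kw\}$ is convex and weakly compact in $L^1(\Omega)$. For bounded $f$ put
$$N(f)=\max_{\rho\in\mathcal R}\int\rho f=\int w(Kf^+-f^-).$$
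By (5.2), $N(u\mathscr Au)\ge\int w|\nabla u|^2$ for nonnegative test functions $u$.

Let $\mathbf u=(u_1,\dots,u_n)$ be any finite family of test functions. For $\eta>0$ put $U=(\eta^2+|\mathbf u|^2)^{1/2}$ and $e_\eta=|\nabla\mathbf u|^2-|\nabla U|^2\ge0$. Then $u=U-\eta$ is a nonnegative test function, and
$$u\mathscr Au=(1-\eta/U)(\mathbf u\cdot\mathscr A\mathbf u-e_\eta).$$
As $\eta\to0$, the functions $e_\eta$ converge boundedly to some $e\ge0$. Since $\nabla\mathbf u=0$ a.e. on $\{\mathbf u=0\}$, we get
$$N(\mathbf u\cdot\mathscr A\mathbf u-e)\ge\int w(|\nabla\mathbf u|^2-e).$$
Now $N(f+e)\ge N(f)+\int we$. Hence $N(\mathbf u\cdot\mathscr A\mathbf u)\ge\int w|\nabla\mathbf u|^2$.

Thus each of the weakly continuous affine functions
$$\rho\mapsto\int\rho\,\mathbf u\cdot\mathscr A\mathbf u-\int w|\nabla\mathbf u|^2$$
has a nonnegative maximum on $\mathcal R$. These functions form a convex set, because families can be rescaled and concatenated. By the minimax theorem, they are all nonnegative at one $\rho\in\mathcal R$. □

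**Theorem 5.3.** *Let $w,1/w\in L^1(\Omega)$.*

*(i) Let $d\ge2$. Then $w$ is stable if and only if $w=e^{b+2\varphi}$, where $b\in L^\infty(\Omega)$, $\varphi\in H^1_{\rm loc}(\Omega)$, and for some $\theta\in[0,1)$*
$$\|v\nabla\varphi\|_2\le\theta\|\nabla v\|_2\qquad\text{for all }v\in C_c^\infty(\Omega).\tag{5.7}$$
*Such a representation gives the constant $C=e^{\|b\|_\infty}(1+\theta)/(1-\theta)$. Conversely, stability with constant $C$ gives a representation with $\|b\|_\infty\le\log(2C)$ and $\theta=4C^2/(4C^2+1)$.*

*(ii) Let $d=1$. Then $w$ is stable if and only if $\sup_I|I|^{-2}\int_Iw\int_Iw^{-1}<\infty$, the supremum being over the intervals $I\subset\Omega$.*

*Proof.* (i) Let $w$ be stable, and take $\rho$ from Lemmas 5.1 and 5.2. With $c=1/K$ we have
$$\int\rho\,u\mathscr Au\ge c\int\rho|\nabla u|^2.$$
Averaging over translates of $u$ shows that the mollifications $\rho_\eta$ satisfy the same inequality, provided the support of $u$ has distance greater than $\eta$ from $\partial\Omega$. Put $\psi_\eta=\frac12\log\rho_\eta$ and $u=e^{-\psi_\eta}v$. Integration by parts gives
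$$\|v\nabla\psi_\eta\|_2^2+c\|\nabla v-v\nabla\psi_\eta\|_2^2\le\|\nabla v\|_2^2.$$
After completing the square, this becomes
$$\Big\|v\nabla\psi_\eta-\frac c{1+c}\nabla v\Big\|_2\le\frac1{1+c}\|\nabla v\|_2.\tag{5.8}$$

The weight $1/w$ is stable with the same constant. So there is also $\tilde\rho$, with $1/w\le\tilde\rho\le K/w$, such that $\tilde\psi_\eta=\frac12\log\tilde\rho_\eta$ satisfies (5.8). In the difference the term $\frac c{1+c}\nabla v$ cancels. Hence $\varphi_\eta=(\psi_\eta-\tilde\psi_\eta)/2$ satisfies
$$\|v\nabla\varphi_\eta\|_2\le\theta\|\nabla v\|_2,\qquad\theta=\frac1{1+c}=\frac K{K+1}.$$
The gradients of $\varphi_\eta$ are therefore locally bounded in $L^2$, and $\varphi_\eta\to\varphi:=\frac14\log(\rho/\tilde\rho)$ a.e. By Poincaré's inequality, the convergence also holds weakly in $H^1_{\rm loc}$. This gives (5.7). Finally, $|\log w-2\varphi|\le\frac12\log K=\log(2C)$.

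For the converse we follow Agmon's method. The truncations $\varphi_n$ of $\varphi$ at the levels $\pm n$ satisfy (5.7), and the inequality extends to all $v\in\mathring H^1(\Omega)$. So multiplication by $e^{\varphi_n}$ preserves $\mathring H^1(\Omega)$. Let $z=T_V(-\operatorname{div}F)$ with $\|F\|_w<\infty$, and put $v=e^{\varphi_n}z$. Testing the equation with $e^{\varphi_n}v$ gives
$$(1-\theta^2)\|\nabla v\|_2^2\le\|\nabla v\|_2^2-\|v\nabla\varphi_n\|_2^2\le\int e^{\varphi_n}F\cdot(\nabla v+v\nabla\varphi_n).$$
Thus $(1-\theta)\|\nabla v\|_2\le\|e^{\varphi_n}F\|_2$, and
$$\|e^{\varphi_n}\nabla z\|_2=\|\nabla v-v\nabla\varphi_n\|_2\le\frac{1+\theta}{1-\theta}\|e^{\varphi_n}F\|_2.$$
Let $n\to\infty$, using Fatou's lemma on the left and $e^{\varphi_n}\le1+e^\varphi$ on the right. This bounds $\Pi_V$ with the stated constant.

(ii) The stated $A_2$ condition implies that $\mathcal M$ is bounded for $\|\cdot\|_w$ [16]. So sufficiency follows from Lemma 2.3.

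Conversely, take $V=n\mathbf 1_{\Omega\setminus I}$ and let $n\to\infty$. Then $\Pi_VF\to(F-F_I)\mathbf 1_I$ in $L^2$, where $F_I$ is the mean of $F$ over $I$. Hence $\|F_I\mathbf 1_I\|_w\le(1+C)\|F\|_w$. The choice $F=\mathbf 1_I\min(1/w,k)$, with $k\to\infty$, bounds the supremum by $(1+C)^2$. □

**Example 5.4.** Let $d\ge2$, $0\in\Omega$ and $|\alpha|<d$, so that $w=|t|^\alpha$ is an $A_2$ weight. We claim that $w$ is stable exactly when $\alpha=0$ or $|\alpha|<d-2$.

Sufficiency follows from Hardy's inequality with $\varphi=\frac\alpha2\log|t|$. Conversely, suppose that $\varphi=\frac\alpha2\log|t|-\frac b2$ satisfies (5.7), with $b$ bounded. Take $0\ne\chi\in C_c^\infty(-2,-1)$ and $v=|t|^{1-d/2}\chi(n^{-1}\log|t|)$, with $n$ large. Then
$$H:=\|v/|t|\|_2^2\asymp n,\qquad\|\nabla v\|_2=\Big(\frac{d-2}2+o(1)\Big)H^{1/2}.$$
The field $G=v^2t/|t|^2$ satisfies $\|\operatorname{div}G\|_1=O(1)$, so $\int G\cdot\nabla\varphi=\frac\alpha2H+O(1)$. By (5.7), this integral is at most $\theta H^{1/2}\|\nabla v\|_2$ in modulus. Hence $|\alpha|\le\theta(d-2)$.

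For membranes, therefore, none of these weights with $\alpha\ne0$ is stable. Unbounded stable weights do exist for $d=2$. If $R>\sup_\Omega|t|$ and $|\beta|<1$, then $(\log(R/|t|))^\beta$ is stable, because Leray's inequality $\|v/(|t|\log(R/|t|))\|_2\le2\|\nabla v\|_2$ gives (5.7) with $\theta=|\beta|$.

## 6 Conclusion

For strings, the energy setting lies inside a large family of Lipschitz settings, which includes all pairs $W^{-1,p}$, $W^{1,p}$ with $1<p<\infty$ and all $A_2$ weights. For $d\ge2$ it is the only Lipschitz pair $W^{s-2,p}$, $W^{s,p}$ with $0\le s\le2$ and $1<p<\infty$, and its weighted variants are exactly those of Theorem 5.3.

This bears on the change of spaces proposed in [17]. For membranes whose controls include all test functions, a state space compactly embedded in $C^0(\overline\Omega)$ destroys the Lipschitz continuity of $S$ near the zero load. Our results do not exclude local estimates at particular nondegenerate loads, and they do not cover fourth-order problems such as plates, where the maximum principle used above is not available.
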